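# Optimal PAC-Bayes Rates for Wide Deep Networks by Prior-Preserving Width Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a Gaussian prior in the mean-field scaling, a network of width $h$ needs a divergence $D(Q\|P)$ of order $h$ to produce outputs of order one. The classical PAC-Bayes bound is therefore vacuous when $h$ is much larger than the sample size $m$. We determine the complexity term that replaces it. For any fixed depth, any bounded Lipschitz activation and bounded spectral norms, the generalization gap is $\tilde O(\kappa/\sqrt m)$, where $\kappa=1+D(Q\|P)/h$. The hidden factors do not depend on the width, the input dimension or the input norm. Both exponents are optimal: with two hidden layers the gap can be $\kappa^{1-\varepsilon}/\sqrt m$, so the square root of the divergence is lost with depth. The proof rests on a randomized map from wide networks to networks of width $n$. The map sends the prior to the prior, does not increase the divergence per neuron, and preserves most predictions up to $\tilde O(\sqrt{\kappa/n})$.

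## 1 Introduction

Widening a neural network adds parameters, yet it often leaves the test error unchanged or improves it. A theory of this behavior needs a complexity measure that stays bounded as the width grows. Several kinds have been studied. **Norm-based bounds** (Bartlett et al., 2017; Neyshabur et al., 2018; Golowich et al., 2018) use the sizes of the weight matrices. **Linearization** (Cao & Gu, 2019) applies when the hidden features barely move. We work with **PAC-Bayes bounds** (McAllester, 1999; Dziugaite & Roy, 2017), which use the divergence of a learned distribution over weights from a prior.

Consider, for example, a deep network with independent Gaussian weights whose output is an average over its last $h$ neurons. This is the mean-field scaling, in which wide networks learn features (Yang & Hu, 2021; Lauditi et al., 2025). The prior output has size $h^{-1/2}$, so fitting even one label costs a divergence of order $h$. The classical complexity term $\sqrt{D(Q\|P)/m}$ then diverges with the width. The quantity that can stay bounded is the divergence per neuron, $\kappa=1+D(Q\|P)/h$.

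With one hidden layer the output is linear in the distribution of a neuron, and the complexity term is $\sqrt{\kappa/m}$ (Chen et al., 2020). With more layers this linearity disappears, because the law of each layer's preactivations depends on the learned kernel of the layer below. Does $\kappa$ still control generalization at the rate $m^{-1/2}$, and if so, which power of $\kappa$ appears? This is the PAC-Bayes form of a question of Nagarajan & Kolter (2019), who proved a width-free $m^{-1/2}$ bound for linear networks near a Gaussian initialization and asked about nonlinear ones.

We answer both questions for bounded activations, without assuming differentiability. Our contributions are: *(i)* a bound of order $\kappa/\sqrt m$, up to logarithms of $m$, at every fixed depth; *(ii)* a width-reduction algorithm that preserves the prior and does not increase the divergence per neuron; *(iii)* a lower bound showing that neither exponent can be improved.

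**Related Work.** For deep networks in the present scaling, the norm-based bounds above and the description-length bounds of Daniely & Granot (2019) grow with the width. Width-free bounds that account for the initialization are known for shallow networks (Magen & Shamir, 2023; Lei & Xie, 2026). Wang et al. (2026) compress deep networks to a width that is independent of the original one but exponential in the input dimension.

The closest work is that of Vaintrob & Hänni (2026). They obtain polynomial learnability guarantees for mean-field Bayesian networks by compressing a wide posterior and taking a union bound over a finite-dimensional class. Counting the weights of a sampled network does not reach the rate $m^{-1/2}$: accuracy $\gamma$ takes $\gamma^{-2}$ neurons per layer, and hence $\gamma^{-4}$ weights. We instead keep the weights of the small network nearly Gaussian, so that we pay only for its neurons. To our knowledge, the optimal rate was not known for deep networks.

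## 2 Preliminaries: PAC-Bayes Learning

### 2.1 Problem Formulation

The sample $S=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from an unknown distribution on $\mathbb R^d\times\mathcal Y$. The loss $\ell:\mathbb R\times\mathcal Y\to[0,1]$ is 1-Lipschitz in its first argument. A predictor $f_W$ has expected and empirical errors

$$er(W)=\mathbb E\,\ell(f_W(x),y),\qquad \widehat{er}(W)=\frac1m\sum_{i=1}^m\ell(f_W(x_i),y_i).$$

For a distribution $Q$ over $W$, we write $er(Q)$ and $\widehat{er}(Q)$ for their averages. The Kullback-Leibler divergence is $D(Q\|P)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $C,c$ denote positive absolute constants.

### 2.2 The Classical Generalization Bound

**Theorem 1** (McAllester, 1999; Maurer, 2004). *Fix a prior $P$, $m\ge8$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $Q$ satisfies*

$$er(Q)\le\widehat{er}(Q)+\sqrt{\frac{D(Q\|P)+\log(2\sqrt m/\delta)}{2m}}.$$

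The theorem uses no property of the map $W\mapsto f_W$. We next exploit the structure of this map for wide networks.

## 3 PAC-Bayes Learning of Wide Networks

### 3.1 Network and Prior

Let $\sigma:\mathbb R\to[-1,1]$ be 1-Lipschitz and act coordinatewise. A network with $L$ hidden layers of width $h$ has weights $W=(W_1,\dots,W_L,v)$, where $W_1\in\mathbb R^{h\times d}$, $W_l\in\mathbb R^{h\times h}$ for $l\ge2$, and $v\in\mathbb R^h$. With $T_M(a)=h^{-1/2}\sigma(Ma)$, define

$$\Phi^0(x)=x,\qquad \Phi^l(x)=T_{W_l}(\Phi^{l-1}(x)),\qquad f_W(x)=h^{-1/2}\langle v,\Phi^L(x)\rangle .$$

Under the prior $P_h$ all weights are independent $\mathcal N(0,1)$. For $B\ge1$ let

$$\mathcal W_B=\{W:\ \|W_2\|,\dots,\|W_L\|,\|v\|\le B\sqrt h\},\qquad \kappa(Q)=1+\frac{D(Q\|P_h)}h .$$

A prior draw lies in $\mathcal W_3$ with probability at least $1-Le^{-h/2}$. Neither $W_1$ nor the inputs are constrained.

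### 3.2 A PAC-Bayes Bound with the Optimal Rate

Our main theorem is proved in Section A.1.

**Theorem 2** (Wide-network PAC-Bayes bound). *Let $m\ge2$, $B\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $Q$ satisfies*

$$\mathop{\mathbb E}_{W\sim Q}\big|er(W)-\widehat{er}(W)\big|\le (L\log 4m)^{CL}\,B^L\,\frac{\kappa(Q)}{\sqrt m}+\sqrt{\frac{2\log(1/\delta)}m}+Q(\mathcal W_B^c).$$

The width enters the complexity term only through $\kappa(Q)$, and the exponents of $\kappa(Q)$ and $m$ do not depend on the depth. Theorem 1 gives $\sqrt{h\kappa/m}$, so Theorem 2 replaces $h$ by an effective width $\kappa$. A 1-Lipschitz activation bounded by $M\ge1$, such as a clipped ReLU, is covered by passing to $\sigma(M\cdot)/M$ and $x/M$. This multiplies the bound by $M$.

The proof has two parts. We first show that a posterior of any width can be imitated at accuracy $\gamma$ by one of width $n\approx\kappa/\gamma^2$, whose total divergence is at most $n\kappa$. We then deduce that such posteriors cannot shatter many more than $\kappa^2/\gamma^2$ points at margin $\gamma$, and sum over scales.

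For Gibbs posteriors no norm assumption is needed.

**Corollary 1.** *Let $\beta\ge1$ and $dQ_S\propto e^{-h\beta\,\widehat{er}(W)}dP_h$. With probability at least $1-\delta$,*

$$|er(Q_S)-\widehat{er}(Q_S)|\le (L\log4m)^{CL}\frac{\beta^{1+L/2}}{\sqrt m}+\sqrt{\frac{2\log(1/\delta)}m}.$$

*Proof.* We have $dQ_S/dP_h\le e^{h\beta}$, so $\kappa(Q_S)\le2\beta$. Take $B=2+\sqrt{2\beta+2\log(Lm)}$. By Fact 4, $Q_S(\mathcal W_B^c)\le e^{h\beta}Le^{-h(B-2)^2/2}\le1/m$. ∎

## 4 Width-Reduction Algorithm

Sampling neurons approximates a shallow network, by Maurey's argument (Pisier, 1981). In a deep Gaussian network it fails as it stands: deleting most inputs of a neuron and rescaling the rest gives a nearly independent preactivation. We therefore realign the sampled features with the original ones before applying the next layer.

### 4.1 Sampling and Alignment

Fix inputs $x_1,\dots,x_m$ and a width $2\le n\le h/2$. A *feature map* is a tuple $F=(F_1,\dots,F_m)$ of vectors. For $G\subseteq[m]$ put

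$$\|F\|_G^2=\frac1m\sum_{i\in G}\|F_i\|^2,\qquad \|F\|_{G,\mathrm{op}}^2=\Big\|\frac1m\sum_{i\in G}F_iF_i^\top\Big\|.$$

We write $\|F\|_{\mathrm{op}}$ when $G=[m]$. Start from $\Psi^0_i=x_i$ and $O_0=I_d$. For $l=1,\dots,L$:

1. Compute $A^l_i=T_{W_l}(\Psi^{l-1}_i)$.
2. Independently draw a uniform $n$-element set $J_l\subset[h]$, and let $R_la=\sqrt{h/n}\,(a_k)_{k\in J_l}$.
3. Set $\widehat W_l=(W_l)_{J_l}O_{l-1}$, where $(W_l)_{J_l}$ consists of the rows in $J_l$.
4. Choose a linear isometry $O_l:\mathbb R^n\to\mathbb R^h$ minimizing $\|O_lR_lA^l-A^l\|_{\mathrm{op}}$, and set $\Psi^l=O_lR_lA^l$.

Finally put $\hat v=v_{J_L}$. The result $\widehat W$ is an ordinary network of width $n$, and by induction its features in layer $l$ are $R_lA^l$. The algorithm uses neither the labels nor the distribution of $W$.

### 4.2 Guarantee

**Theorem 3** (Width reduction). *Let $W\sim Q$, and let $\widehat Q$ be the law of $\widehat W$.*

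*(a) $D(\widehat Q\|P_n)\le\frac nhD(Q\|P_h)$.*

*(b) Suppose $Q(\mathcal W_B)=1$. Let $\rho\in(0,1)$ and $\lambda=\rho^{-1}L\log(4mn)$, and let $i$ be an independent uniform index in $[m]$. Then*

$$\mathbb P\Big\{|f_W(x_i)-f_{\widehat W}(x_i)|>\lambda^{CL}B^L\sqrt{\kappa(Q)/n}\Big\}\le\rho .$$

The proof is in Section A.2. The difficulty in (b) is that $\Psi^l_i$ and $\Phi^l(x_i)$ can be a constant distance apart for every $i$, so Lipschitz estimates alone do not suffice. We show that, for subspaces of dimension $p$, their projections and residual lengths agree to about $\sqrt{(p+\kappa)/n}$. A Gaussian layer preserves this form of agreement with probability $1-e^{-h\kappa}$, which is high enough to survive the change from prior to posterior.

## 5 Demonstration of Tightness

The shallow case suggests that $\kappa$ in Theorem 2 should be $\sqrt\kappa$. This is false already for two hidden layers.

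**Theorem 4** (Lower bound). *Let $L=2$, $\sigma=\cos$ and $\varepsilon>0$. For arbitrarily large $\kappa$ there are $B\le(\log\kappa)^{C_\varepsilon}$, an integer $h_0\le\kappa$, a loss and a data distribution with the following property. For every multiple $h$ of $h_0$ and every $m\ge\kappa^2$,*

$$\mathbb E_S\sup_{Q:\ Q(\mathcal W_B)=1,\ \kappa(Q)\le\kappa}\big[er(Q)-\widehat{er}(Q)\big]\ge\frac{\kappa^{1-\varepsilon}}{\sqrt m}.$$

Thus neither exponent in Theorem 2 can be improved, even at the price of an arbitrary polynomial in $B$ and $\log m$. In the construction, given in Section A.3, the first layer stores about $\kappa$ codewords of about $\kappa$ symbols each. The second layer decodes the symbol requested by the input.

## 6 Discussion and Future Work

We have identified $\kappa/\sqrt m$ as the PAC-Bayes complexity of wide networks of fixed depth with bounded Lipschitz activations. The upper and lower bounds match up to logarithms of $m$ and an arbitrarily small power of $\kappa$.

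Three questions remain. First, the sampling step needs a bounded activation. With an unclipped ReLU, a few neurons can carry most of a layer's norm, and our proof does not cover this case. Second, we treat distributions over weights, so we do not obtain the rate $m^{-1/2}$ for the deterministic Frobenius balls of Nagarajan & Kolter (2019). Third, the factor $(L\log4m)^{CL}$ is too large for numerical certificates, and its optimal form is unknown.

## A Supplementary Material

### A.1 Proof of the PAC-Bayes Bound

We derive Theorem 2 from Theorem 3. The standard facts we use are stated in Section A.4. Assume $B\le m$, since otherwise the claim is trivial. Let $\Gamma=(4L\log(4m^2))^{CL}B^L$. This bounds the factor in Theorem 3(b) when $\rho=1/4$, $n\le m$, and there are at most $m$ inputs.

**First step: probable networks cannot shatter many points.** Fix $s\le m$ inputs, levels $a_1,\dots,a_s$, a margin $\gamma\in(0,1]$ and $\kappa\ge1$. For $z\in\{\pm1\}^s$ define the *cell*

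$$\mathcal C_z=\{W\in\mathcal W_B:\ z_i(f_W(x_i)-a_i)\ge\gamma\text{ for all }i\le s\}.$$

Let $n=\lceil2\Gamma^2\kappa/\gamma^2\rceil$ and suppose $n\le\min(h/2,m)$. We claim that

$$P_h(\mathcal C_z)\ge e^{-h(\kappa-1)}\text{ for all }z\quad\Longrightarrow\quad s\le8n\kappa. \tag{1}$$

We use a decoding argument as in Aaronson (2007). Draw $z$ uniformly, draw $W$ from $Q_z=P_h(\cdot\mid\mathcal C_z)$, and reduce its width on these $s$ inputs. By Theorem 3(a), the mutual information satisfies

$$I(z;\widehat W)\le\mathbb E_zD(\widehat Q_z\|P_n)\le n\kappa .$$

By Theorem 3(b), the sign of $f_{\widehat W}(x_i)-a_i$ equals $z_i$ with probability at least $3/4$, on average over $i$. Fano's inequality for each bit and concavity of the binary entropy $H_b$ give $I(z;\widehat W)\ge s(\log2-H_b(1/4))\ge s/8$. This proves (1).

**Second step: a pool of prior draws.** For an integer $t\ge1$, draw $N=\lceil e^{ht}\rceil$ independent networks from $P_h$, independently of $S$. Let $\mathcal F_t$ contain the functions of those that lie in $\mathcal W_B$. These functions take values in $[-B,B]$.

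Fix the sample inputs and a dyadic $\gamma\in[1/m,1]$. Put $\kappa=C_1t\log m$ with $C_1$ large, define $n$ as above, and let $s=\lceil9n\kappa\rceil$. We claim that, with probability at least $1-m^{-2}$, the class $\mathcal F_t$ shatters no $s$ sample inputs at margin $2\gamma$.

This is immediate if $s>\min(m,2ht)$, because $\log_2N\le2ht$. Otherwise $n\le\min(h/2,m)$. Consider all cells on $s$ sample inputs with levels in $\gamma\mathbb Z\cap[-B,B]$. There are at most $(6m^3)^s$ of them. The probability that the pool meets one of prior mass below $e^{-h(\kappa-1)}$ is at most

$$N(6m^3)^{2ht}e^{-h(\kappa-1)}\le m^{-2}.$$

If $s$ inputs were shattered at margin $2\gamma$, rounding the levels would give $2^s$ such cells that all meet the pool. Outside the event just bounded, this contradicts (1).

A union bound over dyadic margins now shows that, with probability $1-C/m$, the fat-shattering dimension of $\mathcal F_t$ on the sample is at most $C\Gamma^2t^2\gamma^{-2}\log^2m$ for all $\gamma\in[4/m,1]$. Define

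$$g(W)=|er(W)-\widehat{er}(W)|\,\mathbf 1\{W\in\mathcal W_B\},\qquad Z_t(S)=\mathbb E_{\text{pool}}\max_{W\in\text{pool}}g(W).$$

Fact 6, with $\epsilon_0=C/\sqrt m$, gives $\mathbb E_SZ_t\le C\Gamma t\log^3(m)/\sqrt m$.

**Third step: from pools to posteriors.** Changing one example changes $Z_t$ by at most $1/m$. Apply McDiarmid's inequality with failure probability $\delta2^{-t}$ for each $t$. With probability $1-\delta$, for all integers $t\ge1$,

$$Z_t\le\alpha t+b,\qquad \alpha=\frac{C\Gamma\log^3m}{\sqrt m},\qquad b=\sqrt{\frac{\log(1/\delta)}{2m}} .$$

A set of prior mass above $e^{-ht}$ meets the pool with probability greater than $1/2$. Hence $P_h\{g>2\alpha t+2b\}\le e^{-ht}$. The variable $U=(g-2b)/(2\alpha)$ therefore satisfies $P_h\{U>1+u\}\le e^{-hu}$ for all real $u\ge0$, and so $\mathbb E_{P_h}e^{h(U-1)/2}\le2$. By Fact 1, every $Q$ satisfies

$$\mathbb E_QU\le1+\frac{2(D(Q\|P_h)+\log2)}h\le3\kappa(Q).$$

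Thus $\mathbb E_Qg\le6\alpha\kappa(Q)+2b$. Networks outside $\mathcal W_B$ add at most $Q(\mathcal W_B^c)$. ∎

### A.2 Proof of the Width-Reduction Theorem

In this section $a\lesssim b$ means $a\le\lambda^Cb$. Note that $\lambda\ge2L/\rho$. The subspaces and isometries below are specified by semialgebraic conditions on the features, so they can be chosen measurably.

For a subspace $V\subseteq\mathbb R^h$, let $\Pi_V$ be the orthogonal projection, let $\Pi_V^\perp=I-\Pi_V$, and define the pseudometric

$$\Delta_V(a,b)=\|\Pi_V(a-b)\|+\big|\,\|\Pi_V^\perp a\|-\|\Pi_V^\perp b\|\,\big| .$$

We apply $\Delta_V$ and $T_M$ to feature maps index by index. We will use three elementary bounds, the last for $a,b$ in the unit ball:

$$\|\Pi_VF\|_G\le\sqrt{\dim V}\,\|F\|_{G,\mathrm{op}},\qquad \Delta_V(a,b)\le2\|a-b\|,\qquad |\Delta_V(a,b)-\Delta_{V'}(a,b)|\le4\|\Pi_V-\Pi_{V'}\|.$$

The first lemma controls one sampling and alignment step.

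**Lemma 1** (Sampling). *Let $A_1,\dots,A_m\in[-h^{-1/2},h^{-1/2}]^h$. Form $J$, $R$, $O$ and $\Psi=ORA$ as in Section 4.1. For every fixed subspace $V$ of dimension $p$,*

$$\mathbb E\|\Psi-A\|_{\mathrm{op}}\lesssim\frac1{\sqrt n},\qquad \mathbb E\,\frac1m\sum_i\Delta_V(A_i,\Psi_i)\lesssim\sqrt{\frac{p+1}n}.$$

*Proof.* Let $\mathbf A$ be the matrix with columns $A_i/\sqrt m$. Its rows are $h^{-1/2}\phi_k^\top$ with $\|\phi_k\|\le1$. The Gram matrices of $\mathbf A$ and $R\mathbf A$ are

$$K=\frac1h\sum_k\phi_k\phi_k^\top,\qquad \widehat K=\frac1n\sum_{k\in J}\phi_k\phi_k^\top .$$

Put $\chi(s)=\|(K+s^2I)^{-1/2}(\widehat K-K)(K+s^2I)^{-1/2}\|$. The vectors $(K+s^2I)^{-1/2}\phi_k$ have norm at most $1/s$, and their second-moment matrix has norm at most $\min(1,s^{-2})$. Fact 5 gives

$$\mathbb E\chi(s)\lesssim n^{-1/2}\min(s^{-1},s^{-2})\qquad\text{for }s\ge n^{-1/2}.$$

Now use the identity

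$$\widehat K^{1/2}-K^{1/2}=\frac2\pi\int_0^\infty s^2\big[(K+s^2I)^{-1}-(\widehat K+s^2I)^{-1}\big]\,ds .$$

The integrand has norm at most $\min(1,2\chi(s))$. Therefore $\mathbb E\|\widehat K^{1/2}-K^{1/2}\|\lesssim n^{-1/2}$.

Let $\Pi$ project onto the leading $\min(n,\operatorname{rank}K)$ eigenvectors of $K$. Since $\operatorname{tr}K\le1$, both $\mathbf A(I-\Pi)$ and $K^{1/2}(I-\Pi)$ have norm at most $n^{-1/2}$. The space $\operatorname{ran}\Pi+\operatorname{ran}\widehat K$ has dimension at most $2n\le h$. It therefore admits an isometry $O'$ into $\mathbb R^h$ with $O'K^{1/2}\Pi=\mathbf A\Pi$. The matrices $R\mathbf A$ and $O'\widehat K^{1/2}$ have the same Gram matrix, so some isometry $\mathbb R^n\to\mathbb R^h$ maps the first to the second. By minimality of $O$,

$$\omega:=\|\Psi-A\|_{\mathrm{op}}\le\|\widehat K^{1/2}-K^{1/2}\|+2n^{-1/2}.$$

This proves the first claim.

For the second, put $E=\Psi-A$, $c_i=\Pi_VA_i$ and $r_i=\|A_i-c_i\|$. Then

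$$\Delta_V(A_i,\Psi_i)\le2\|\Pi_VE_i\|+\big|\,\|\Psi_i-c_i\|-r_i\big| .$$

The first term has average at most $2\omega\sqrt p$. Split $[m]$ into $O(\log n)$ groups according to the dyadic interval $(r/2,r]$ containing $(r_i^2+1/n)^{1/2}$. Fix a group $G$.

The coordinates of $c$, viewed as functions on $G$, span a space $\mathcal U$ of dimension at most $p$. For a feature map $F$, let $\bar F$ be its coordinatewise orthogonal projection onto $\mathcal U$. Set $a=A-\bar A$ and $b=\bar A-c$. These do not depend on $J$. They form an orthogonal decomposition of $A-c$, so $\|a\|_G,\|b\|_G\le r$, and the vectors $b_i$ span at most $p$ dimensions. By linearity,

$$\Psi-c=ORa+b+\bar E,\qquad \|\bar E\|_G\le\omega\sqrt p,$$

$$\|ORa_i+b_i\|^2-r_i^2=\|Ra_i\|^2-\|a_i\|^2+2\langle E_i-\bar E_i,b_i\rangle. \tag{2}$$

Since $\|E-\bar E\|_{G,\mathrm{op}}\le\omega$, we have $\frac1m\sum_{i\in G}|\langle E_i-\bar E_i,b_i\rangle|\le r\omega\sqrt p$.

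Let $\nu_i$ be the sum of squares at $i$ of a $\|\cdot\|_G$-orthonormal basis of $\mathcal U$. Then $\frac1m\sum_{i\in G}\nu_i\le p$ and $\sqrt h\,\|a_i\|_\infty\le1+\sqrt{\nu_i}$. The variance of $\|Ra_i\|^2$ is at most $h\|a_i\|_\infty^2\|a_i\|^2/n$. By Cauchy-Schwarz,

$$\mathbb E\,\frac1m\sum_{i\in G}\big|\|Ra_i\|^2-\|a_i\|^2\big|\le\frac{r(1+\sqrt p)}{\sqrt n}.$$

Finally, $|u-r_i|\le|u^2-r_i^2|(r_i^2+1/n)^{-1/2}+n^{-1/2}$ for $u\ge0$. Applying this to (2) cancels the factor $r$. Summing over the groups completes the proof. ∎

We next describe changes of the features that a Gaussian layer barely detects. Two feature maps $H,H'$ with values in the unit ball form an *$\eta$-swap on $G$* if there is a subspace $V$ such that

$$\Pi_VH_i=\Pi_VH'_i,\quad \|H_i\|=\|H_i'\|\quad(i\in G),\qquad \frac1m\sum_{i\in G}\|H_i-H_i'\|^2\,\Theta_i\preceq\eta^2I .$$

Here $\Theta_i$ is the projection onto the span of $\Pi_V^\perp H_i$ and $\Pi_V^\perp H'_i$.

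**Lemma 2** (Swaps). *Let $H,H'$ form an $\eta$-swap on $G$, with $\eta\ge n^{-1/2}$. Let $M$ be a standard Gaussian $h\times h$ matrix and let $t\ge1$. With probability at least $1-e^{-ht}$, every subspace $U$ satisfies*

$$\|\Delta_U(T_MH,T_MH')\|_G\lesssim\eta\sqrt{\dim U+t}.$$

*Proof.* Condition on $M\Pi_V$. Fix $U$ of dimension $p$ and an index $i\in G$ with $e_i=H_i'-H_i\ne0$. The vector $e_i$ is orthogonal to $V$ and to $H_i+H'_i$. So $\xi=Me_i/\|e_i\|$ is a standard Gaussian vector independent of $M\Pi_V$ and $M(H_i+H_i')$.

Condition further on $M(H_i+H'_i)$ and on the values $|\xi_k|$. The signs $\epsilon_k$ of $\xi_k$ remain independent and uniform. Writing $\circ$ for the coordinatewise product, we have

$$T_MH_i=\mu-\epsilon\circ\zeta,\qquad T_MH'_i=\mu+\epsilon\circ\zeta,\qquad |\zeta_k|\le\frac{\|e_i\|\,|\xi_k|}{2\sqrt h},$$

where $\mu$ and $\zeta$ are now fixed. Put $\tau=\sqrt{2\log n}$. Let $\zeta'$ be $\zeta$ with its entries clipped at magnitude $\|e_i\|\tau/(2\sqrt h)$, and let $\varphi(\epsilon)=\|\Pi_U^\perp(\mu+\epsilon\circ\zeta')\|$. Then

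$$\Delta_U(T_MH_i,T_MH_i')\le2\|\Pi_U(\epsilon\circ\zeta')\|+|\varphi(\epsilon)-\varphi(-\epsilon)|+\frac{2\|e_i\|}{\sqrt h}\big\|(|\xi|-\tau)_+\big\| .$$

The first term and $\varphi$ are convex and $\|e_i\|\tau h^{-1/2}$-Lipschitz in $\epsilon$. The first term has mean at most $\|e_i\|\tau\sqrt{p/h}$, while $\varphi(\epsilon)$ and $\varphi(-\epsilon)$ have equal means. The last term is $2\|e_i\|h^{-1/2}$-Lipschitz in $\xi$. Its mean is at most $2\|e_i\|/\sqrt n$, because $\mathbb E(|\xi_k|-\tau)_+^2\le e^{-\tau^2/2}$. Define

$$Y_i=\Big(\Delta_U(T_MH_i,T_MH'_i)-C\tau\sqrt{(p+1)/n}\Big)_+ .$$

Since $\|e_i\|\le2$ and $h\ge n$, Fact 4 gives, conditionally on $M\Pi_V$,

$$\mathbb E\exp\Big(\frac{c\,hY_i^2}{\tau^2\|e_i\|^2}\Big)\le2 .$$

Given $M\Pi_V$, the variable $Y_i$ depends only on $M\Theta_i$, and it vanishes if $e_i=0$. Apply Fact 3 to the projections $M\mapsto M\Theta_i$ with weights $c_i=\|e_i\|^2/(m\eta^2)$. Taking traces in the definition of a swap gives $\sum_ic_i\le h$. Hence

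$$\mathbb E\exp\Big(\frac{c\,h\|Y\|_G^2}{\tau^2\eta^2}\Big)\le2^h .$$

Consequently, for $s\ge1$, with probability $1-e^{-hs}$,

$$\|\Delta_U(T_MH,T_MH')\|_G\le C\tau\eta\sqrt{p+s}.$$

The rank-$p$ projections have an $n^{-1/2}$-net in spectral norm of size at most $(Cn)^{hp}$, by a volume bound on $h\times p$ matrices. Take $s=t+1+p+p\log(Cn)$ and a union bound over these nets and over $p$. Passing from a net to all subspaces adds at most $4n^{-1/2}$. ∎

To construct swaps we need subspaces outside which the normalized residuals are spread over many directions. The logarithmic potential below is of the kind used for radial isotropy (Forster, 2002). Fix an integer $t\ge1$, and put $p_j=2^jt$ and $j_*=\lceil\log_2n\rceil$.

**Lemma 3** (Nested subspaces). *Let $\Phi$ take values in the unit ball and let $\dim V_*\le t$. There are subspaces $V_*\subseteq V_0\subseteq\dots\subseteq V_{j_*}$, with $\dim V_j\le t+p_j\log(1+n)$, that have the following property. Put $r_i^j=\|\Pi_{V_j}^\perp\Phi_i\|$. Put $u_i^j=\Pi_{V_j}^\perp\Phi_i/r_i^j$ if $r_i^j\ge n^{-1/2}$, and $u_i^j=0$ otherwise. Then $\|u^j\|_{\mathrm{op}}^2\le2/p_j$.*

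*Proof.* Grow $V$ from $V_*$, and write $r_i=\|\Pi_V^\perp\Phi_i\|$. At stage $j$, keep adding a unit vector $w\perp V$ as long as one satisfies

$$\frac1m\sum_i\frac{\langle w,\Phi_i\rangle^2}{r_i^2+1/n}>\frac1{p_j}.$$

Each addition made up to stage $j$ lowers $\frac1m\sum_i\log(1+nr_i^2)$ by more than $1/p_j$. This potential lies in $[0,\log(1+n)]$, which bounds the dimension. The stopping condition gives the bound on $u^j$. ∎

**Lemma 4** (Paths of swaps). *In the setting of Lemma 3, let $\Psi$ take values in the unit ball and let $\eta\ge n^{-1/2}$. Suppose*

$$\|\Pi_{V_0}^\perp(\Psi-\Phi)\|_{G,\mathrm{op}}\le\eta,\qquad \Delta_{V_j}(\Phi_i,\Psi_i)\le\eta\sqrt{p_j}\quad(i\in G,\ j\le j_*).$$

*Then some $H^0$ with $\|H^0-\Phi\|_G\le3\eta\sqrt t$ is joined to $\Psi$ by a sequence of $2j_*+2$ consecutive $50\eta$-swaps on $G$.*

*Proof.* Write $\Pi_j=\Pi_{V_j}$ and $E=\Psi-\Phi$. Call $i$ *active* at level $j$ if $j\le j_*$ and $r^j_i\ge n^{-1/2}$. An inactive index stays inactive at later levels. For $0\le j\le j_*+1$ define

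$$H_i^j=\begin{cases}\Pi_j\Psi_i+\|\Pi_j^\perp\Psi_i\|\,u_i^j&\text{if $i$ is active,}\\ \Psi_i&\text{otherwise.}\end{cases}$$

Then $H^{j_*+1}=\Psi$ and $\|H_i^j\|=\|\Psi_i\|$. Also $\Pi_jH^j=\Pi_jH^{j+1}=\Pi_j\Psi$ for $j\le j_*$.

For active $i\in G$ we have $H^j_i-\Phi_i=\Pi_jE_i+\theta_iu^j_i$, with $\|\Pi_jE_i\|+|\theta_i|\le\eta\sqrt{p_j}$. For inactive $i\in G$ the difference is $E_i$. Its norm is at most $\Delta_{V_j}(\Phi_i,\Psi_i)+2r^j_i$ if $j\le j_*$, and at most $2\le2\eta\sqrt{p_j}$ if $j=j_*+1$. Together with Lemma 3, this gives

$$\|H^j_i-\Phi_i\|\le3\eta\sqrt{p_j},\qquad \|\Pi_0^\perp(H^j-\Phi)\|_{G,\mathrm{op}}\le(2+\sqrt2)\eta .$$

Fix $j\le j_*$ and let $e=H^{j+1}-H^j$. Since $\Pi_0e=0$,

$$\|e_i\|\le8\eta\sqrt{p_j},\qquad \|e\|_{G,\mathrm{op}}\le8\eta. \tag{3}$$

We pass from $H^j$ to $H^{j+1}$ by two swaps relative to $V_j$, leaving indices with $e_i=0$ unchanged. Any other index is active at level $j$. Its residuals $w=\Pi_j^\perp H_i^j$ and $w'=\Pi_j^\perp H_i^{j+1}$ have a common length $r$, and $w=ru$ with $u=u_i^j$.

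First replace $w$ by $\tilde w$, where $\tilde w=-w$ if $\langle w,w'\rangle<0$ and $\tilde w=w$ otherwise. A sign change implies $2r^2\le\|e_i\|^2$. So this index contributes at most $2\|e_i\|^2uu^\top$ to the sum defining the swap.

Next replace $\tilde w$ by $w'$. The vectors $a=w'-\tilde w$ and $b=w'+\tilde w=a\pm2ru$ are orthogonal, and $\|a\|^2\le2r^2\le\|b\|^2$. Moreover $\|a\|\le\|e_i\|$ and $aa^\top\preceq2e_ie_i^\top+4\|e_i\|^2uu^\top$. The contribution of this index is therefore

$$aa^\top+\frac{\|a\|^2}{\|b\|^2}bb^\top\preceq3aa^\top+4\|a\|^2uu^\top\preceq6e_ie_i^\top+16\|e_i\|^2uu^\top .$$

By (3) and Lemma 3, the averaged contributions of each swap are at most $(384+2048)\eta^2I\preceq(50\eta)^2I$. ∎

We can now prove Theorem 3.

**First step: the divergence.** The lower layers determine the prior for the preactivations of the next layer. We account for them by the chain rule, as is done for hyper-priors by Pentina & Lampert (2014) and Amit & Meir (2018). Regard $v_k$ as an extra entry of row $k$ of $W_L$, and let $\mathcal N$ denote the standard Gaussian law of the appropriate size. Both $\widehat W_{<l}$ and $O_{l-1}$ are functions of $(W_{<l},J_{<l})$. Hence

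$$\begin{aligned}
D(\widehat Q\|P_n)&\le\sum_l\mathbb E\,D\big(\mathrm{Law}(\widehat W_l\mid W_{<l},J_{\le l})\,\|\,\mathcal N\big)\\
&\le\sum_l\mathbb E\,D\big(\mathrm{Law}((W_l)_{J_l}\mid W_{<l},J_l)\,\|\,\mathcal N\big)\\
&\le\frac nh\sum_l\mathbb E\,D\big(\mathrm{Law}(W_l\mid W_{<l})\,\|\,\mathcal N\big)=\frac nhD(Q\|P_h).
\end{aligned}$$

The first line uses the chain rule and convexity. The second is data processing, since multiplication by $O_{l-1}$ sends standard Gaussian rows to standard Gaussian rows. The third is Fact 2. This proves (a).

**Second step: the predictions.** Let $t=\lceil\lambda^2\kappa(Q)\rceil$ and $\Phi_i^l=\Phi^l(x_i)$. We construct sets $G_l$, determined by $(W_{<l},J_{<l})$, and numbers $\eta_l\ge n^{-1/2}$ such that, outside a small failure event,

$$\|\Delta_U(\Phi^l,A^l)\|_{G_l}\le\eta_l\sqrt{\dim U+t}\quad\text{for every subspace }U. \tag{4}$$

Since $\Phi^1=A^1$, we start with $G_1=[m]$ and $\eta_1=n^{-1/2}$.

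Suppose (4) holds at a layer $l<L$. Let $V_*$ be spanned by the leading $\min(t,h)$ eigenvectors of the second-moment matrix of $A^l-\Phi^l$ on $G_l$. By (4) their eigenvalues sum to at most $2t\eta_l^2$. Thus

$$\|\Pi_{V_*}^\perp(A^l-\Phi^l)\|_{G_l,\mathrm{op}}\le\sqrt2\,\eta_l .$$

Apply Lemma 3 to $\Phi^l$ and $V_*$. The resulting subspaces have $\dim V_j\lesssim p_j$. They and $A^l$ are independent of $J_l$. Lemma 1, Markov's inequality and (4) show that, with probability $1-\lambda^{-2}$,

$$\|\Pi_{V_0}^\perp(\Psi^l-\Phi^l)\|_{G_l,\mathrm{op}}\lesssim\eta_l,\qquad \frac1m\sum_{i\in G_l}\sum_{j\le j_*}\frac{\Delta_{V_j}(\Phi_i^l,\Psi_i^l)}{\sqrt{p_j}}\lesssim\eta_l .$$

By Markov's inequality over $i$, deleting at most $m\lambda^{-2}$ indices leaves a set $G_{l+1}$ on which Lemma 4 applies with $\eta\lesssim\eta_l$. We obtain $H^0$ and a path of swaps ending at $\Psi^l$, all determined by $(W_{\le l},J_{\le l})$.

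Let $\mathcal E_l$ be the event that this path is constructed but the conclusion of Lemma 2 fails for one of its swaps, with $M=W_{l+1}$ and parameter $t+\log(2j_*+2)$. Under the prior, $W_{l+1}$ is independent of the path, so $\mathcal E_l$ has probability at most $e^{-ht}$. The independent sets $J_1,\dots,J_L$ add no divergence. By Fact 1, the probability of $\mathcal E_l$ under $Q$ is at most

$$\frac{D(Q\|P_h)+\log2}{ht}\le\lambda^{-2}.$$

On $\mathcal W_B$ the map $T_{W_{l+1}}$ is $B$-Lipschitz, so for every $U$,

$$\|\Delta_U(\Phi^{l+1},T_{W_{l+1}}H^0)\|_{G_{l+1}}\lesssim B\eta_l\sqrt t .$$

Outside $\mathcal E_l$, summing along the path proves (4) at layer $l+1$ with $\eta_{l+1}=\lambda^CB\eta_l$. Each such step excludes probability at most $3\lambda^{-2}$, including the deleted indices.

At layer $L$, take $U=\operatorname{span}(v)$ in (4). This gives

$$\big\|f_W-h^{-1/2}\langle v,A^L\rangle\big\|_{G_L}\le B\eta_L\sqrt{1+t}.$$

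Given $W$ and $J_{<L}$, the value $f_{\widehat W}(x_i)$ has mean $h^{-1/2}\langle v,A_i^L\rangle$ and variance at most $B^2/n$. Two more applications of Markov's inequality bound the prediction error by $\lambda^{CL}B^L\sqrt{\kappa(Q)/n}$. The total failure probability is at most $3L\lambda^{-2}\le\rho$. ∎

### A.3 Proof of the Lower Bound

We use local decoding of low-degree polynomials (Beaver & Feigenbaum, 1990). Such codes were used to prove geometric lower bounds by Briët et al. (2012).

Fix an integer $a\ge\max(2,1/\varepsilon)$, a large integer $r$, and a prime $q\in[r^a,2r^a]$. Let $N=q^r$.

**First step: the code.** The polynomials $Y:\mathbb F_q^r\to\mathbb F_q$ of total degree at most $q-2$ form a space of dimension

$$N'=\binom{q-2+r}r\ge(q/r)^r\ge N^{1-1/a}.$$

Choose a set $\mathcal I\subset\mathbb F_q^r$ of size $N'$ on which evaluation is a bijection. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$, so

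$$\sum_{s\ne0}Y(b+su)=-Y(b)\qquad\text{for all }b,u\in\mathbb F_q^r. \tag{5}$$

Let $\tilde Y(u)\in(-\frac12,\frac12)$ represent $Y(u)/q$ modulo one. The Hartley matrix

$$\mathsf H_{\xi u}=\sqrt{2/N}\cos(2\pi\,\xi\cdot u/q-\pi/4)$$

is symmetric and orthogonal. By the Fourier shift formula,

$$\big(\mathsf H\,\tilde Y(b+\cdot)\big)(\xi)=\alpha_\xi\cos(\theta_\xi-2\pi\,\xi\cdot b/q),\qquad \alpha_\xi=\sqrt{2/N}\,\Big|\sum_u\tilde Y(u)e^{2\pi\mathrm i\,\xi\cdot u/q}\Big|,$$

where $\theta_\xi$ does not depend on $b$.

Call $Y$ *flat* if $\alpha_\xi\le q$ for all $\xi$. For uniform $Y$, the values $\tilde Y(u)$ are symmetric and $(q-1)$-wise independent. The real and imaginary parts of $N^{-1/2}\sum_u\tilde Y(u)e^{2\pi\mathrm i\,\xi\cdot u/q}$ therefore have $(q-1)$-th moments at most $(\sqrt q/2)^{q-1}$. By Markov's inequality, $Y$ fails to be flat with probability at most $2Nq^{-(q-1)/2}$, which is below $0.01$ for large $r$.

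**Second step: the network.** Take flat polynomials $Y_1,\dots,Y_N$, with amplitudes $\alpha_{k,\xi}$ and phases $\theta_{k,\xi}$. The inputs are the pairs of standard basis vectors $x_{k,b}=(e_k,e_b)\in\mathbb R^{2N}$, for $k\in[N]$ and $b\in\mathcal I$. Let $h_0=2N$ divide $h$.

Split the first layer equally among the types $(\xi,\pm)$. A neuron of this type has weight $\theta_{k,\xi}\pm\arccos(\alpha_{k,\xi}/q)$ on $e_k$ and weight $-2\pi\,\xi\cdot b/q$ on $e_b$, both reduced modulo $2\pi$. Let the rows of $\mathsf E\in\mathbb R^{N\times h}$ be the unit-length indicators of the neurons sharing a value of $\xi$. The cosine addition formula gives

$$\mathsf E\,\Phi^1(x_{k,b})=\frac{\mathsf H\,\tilde Y_k(b+\cdot)}{q\sqrt N}.$$

Define $(\mathsf Mz)(u)=\sum_{s\ne0}z(su)$, so that $\|\mathsf M\|\le q$. Let $W_2^*$ consist of $h/N$ copies of each row of $2\pi q\sqrt N\,\mathsf M\mathsf H\mathsf E$, and let $v^*$ be the all-ones vector. Then $W^*_2$ has rank at most $N$ and norm at most $2\pi q^2\sqrt h$. By (5),

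$$f_{W^*}(x_{k,b})=\cos(2\pi Y_k(b)/q).$$

Let $\Pi$ project onto the $2N$-dimensional space of vectors that are constant on first-layer types. This space contains all the vectors $\Phi^1(x_{k,b})$. With independent standard Gaussian $G_1,G_2,g$ and $\tau=c/q^2$, put

$$W_1=W_1^*+\tau G_1,\qquad W_2=W_2^*+G_2(\tau\Pi+I-\Pi),\qquad v=v^*+\tau g .$$

This Gaussian law has divergence at most $ChN(q^4+\log(1/\tau))$ from $P_h$. Let $Q$ be its conditional law given $\|G_1\|,\|G_2\|,\|g\|\le4\sqrt h$. This event has probability at least $1/2$, so conditioning increases a divergence $D$ to at most $2D+2\log2$. Consequently,

$$Q(\mathcal W_B)=1\ \text{ with }B=Cq^2,\qquad \kappa(Q)\le\kappa:=Cq^4N .$$

Every network drawn from $Q$ is within $Cq^2\tau\le0.2$ of $f_{W^*}$ on all the inputs, provided $c$ is small enough.

**Third step: the gap.** Draw inputs uniformly from the $NN'$ points $x_{k,b}$, with independent uniform labels in $\{\pm1\}$. Use the loss $\ell(u,y)=(1-y\operatorname{clip}_{[-1,1]}(u))/2$. Every predictor has expected error $1/2$.

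Let $Z_{k,b}$ be the sum of the sample labels at $x_{k,b}$, and let $s_{k,b}$ be its sign, with ties broken at random. Given the magnitudes $|Z_{k,b}|$, these signs are independent and uniform. Independently for each $k$ and $b\in\mathcal I$, choose $Y_k(b)=j$ with probability

$$\frac{1+s_{k,b}\cos(2\pi j/q)}q .$$

Given the magnitudes, each $Y_k$ is then uniform, and $\mathbb E[s_{k,b}\cos(2\pi Y_k(b)/q)]=1/2$. Replace any polynomial that is not flat by zero, and form $Q$ as above. The replacement and the weight noise reduce this correlation by at most $0.02+0.2$.

For $m\ge\kappa^2$ we have $\mu:=m/(NN')\ge1$. Since $\mathbb EZ_{k,b}^2=\mu$ and $\mathbb EZ_{k,b}^4\le4\mu^2$, Hölder's inequality gives $\mathbb E|Z_{k,b}|\ge\sqrt\mu/2$. Therefore

$$\mathbb E\big[er(Q)-\widehat{er}(Q)\big]\ge\frac1{8m}\sum_{k,b}\mathbb E|Z_{k,b}|\ge\frac1{16}\sqrt{\frac{NN'}m}\ge\frac{N^{1-1/(2a)}}{16\sqrt m}.$$

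As $r\to\infty$ we have $\kappa=N^{1+o(1)}$ and $B\le(\log\kappa)^{C_\varepsilon}$. This proves Theorem 4. ∎

### A.4 Technical Lemmas

The following results are standard.

**Fact 1** (Change of measure). For a function $U$, we have $\mathbb E_QU\le D(Q\|P)+\log\mathbb E_Pe^U$. In particular, $P(\mathcal E)\le e^{-u}$ implies $Q(\mathcal E)\le(D(Q\|P)+\log2)/u$.

**Fact 2** (Shearer's inequality; Madiman & Tetali, 2010). If $P$ is a product of $h$ distributions and $J$ is a uniform $n$-element subset of $[h]$, then the marginals satisfy $\mathbb E_JD(Q_J\|P_J)\le\frac nhD(Q\|P)$.

**Fact 3** (Geometric Brascamp-Lieb inequality; see Barthe, 1998). Let $g$ be a standard Gaussian vector. Let $\Theta_i$ be orthogonal projections and $c_i>0$, with $\sum_ic_i\Theta_i\preceq I$. For nonnegative measurable $F_i$,

$$\mathbb E\prod_iF_i(\Theta_ig)^{c_i}\le\prod_i\big(\mathbb EF_i(\Theta_ig)\big)^{c_i}.$$

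The usual statement assumes $\sum_ic_i\Theta_i=I$. This form follows by adding rank-one projections with constant functions.

**Fact 4** (Gaussian and Talagrand concentration; see Ledoux, 2001). Let $\varphi$ be $K$-Lipschitz. Suppose $X$ is standard Gaussian, or $\varphi$ is convex and $X$ is uniform on $\{\pm1\}^h$. Then $\mathbb P\{|\varphi(X)-\mathbb E\varphi(X)|>u\}\le Ce^{-cu^2/K^2}$. A standard Gaussian matrix $M$ with at most $h$ rows and at most $h$ columns satisfies $\mathbb P\{\|M\|>2\sqrt h+u\}\le e^{-u^2/2}$.

**Fact 5** (Matrix Bernstein inequality; Tropp, 2015; Gross & Nesme, 2010). Let $w_1,\dots,w_h\in\mathbb R^m$ have norm at most $a$, and let $\Sigma=\frac1h\sum_kw_kw_k^\top$. For a uniform $n$-element set $J\subset[h]$,

$$\mathbb E\Big\|\frac1n\sum_{k\in J}w_kw_k^\top-\Sigma\Big\|\le C\sqrt{\frac{a^2\|\Sigma\|\log2m}n}+\frac{Ca^2\log2m}n .$$

**Fact 6** (Mendelson & Vershynin, 2003; Dudley's entropy bound). A class *shatters* a set of inputs at margin $\gamma$ if, for some levels $a_i$, every sign pattern $z$ has a member $f$ with $z_i(f(x_i)-a_i)\ge\gamma$ for all $i$ in the set. Let $\operatorname{fat}(\gamma)$ be the largest size of such a subset of the sample. For a finite class with values in $[-B,B]$, the empirical $L_2$ covering numbers satisfy

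$$\log N_2(\epsilon)\le C\operatorname{fat}(c\epsilon)\log(2B/\epsilon),\qquad 0<\epsilon\le B .$$

For a 1-Lipschitz loss with values in $[0,1]$ and any $\epsilon_0\in(0,1]$,

$$\mathbb E_S\max_f|er(f)-\widehat{er}(f)|\le C\,\mathbb E_S\min\Big\{1,\ \epsilon_0+\frac1{\sqrt m}\int_{\epsilon_0}^1\sqrt{\log(2N_2(\epsilon))}\,d\epsilon\Big\}.$$
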